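# A short proof of joint mixed normality in additive models with trend, stationary and integrated regressors, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Dong and Linton, a joint mixed normal limit for series estimators in an additive model with a time trend, a stationary regressor and a unit root regressor. The theorem is false under its printed assumptions. We prove its whole conclusion after adding three conditions, one for each unsupported step of the original argument. The first supplies approximation rates which that argument already uses. The second requires either strict exogeneity or a bound on the number of series terms, which is automatic when the three series have comparable lengths. The third restricts feedback from the errors to the unit root process. Counterexamples show that none of the three can be deleted, although we do not claim that they are the weakest possible. The proof rests on four short lemmas.

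Key words: Additive model, Hermite functions, local time, mixed normality, series estimator, unit root

JEL Classification Numbers: C13; C14; C22.

## 1 Introduction

This paper concerns the limit theory of the regression

$$y_t=\beta(t/n)+g(z_t)+m(x_t)+e_t,\qquad t=1,\dots,n,\tag{1.1}$$

in which $z_t$ is stationary, $x_t$ is integrated, and the three functions are estimated together by series least squares. Theorem 3.1 of Dong and Linton [6] states that the normalized estimators have a joint mixed normal limit. The difficulty is that the Gram matrix has growing dimension and remains random in the limit.

Several strands of work bear on the problem. Newey [11] and Chen and Christensen [4] study series regression with independent and weakly dependent data. Jeganathan [9] and Wang and Phillips [18] obtain local time limits by Fourier estimates and smoothing, and Wang and Phillips [19] treat functions with integral zero. Park and Phillips [13] and Wang [17] derive mixed normality from the asymptotic orthogonality of the score and the innovations of $x_t$.

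The closest work, and the only earlier proof known to us, is [6] itself. It examines the Gram matrix entry by entry, with separate arguments for the two kinds of dependence between $z_t$ and $x_t$. It uses the Hermite estimates of Askey and Wainger [1] and a richer probability space. It imports the limit of the Hermite block from Cai et al. [3] and Dong and Gao [5].

Three observations remove these ingredients.

1. If $b$ is the vector of Hermite functions, then $bb^\top-\mathscr H_0^2I$ has integral zero. One second moment bound for vector-valued functions therefore reduces the whole Hermite block to a scalar.
2. The Hermite regressors matter only on the rare dates when $x_t$ is near the origin. One weighted Cauchy–Schwarz inequality then disposes of all their cross products with the other regressors, under either kind of dependence.
3. The compensated exponential of Brown [2] gives the mixed normal limit on the original probability space.

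The density bound and the smoothing step below are standard [6, 9, 18], and the orthogonality idea is that of [13, 17]. We prove what we need of them. The outside inputs to the main proof are the invariance principle, Davydov's inequality, and basic facts about local time and Hermite functions.

No proof can establish the printed statement, because it is false (Proposition 3.1). Our Theorem 3.1 has the same estimators, normalization and limit, but it adds Assumption R, which concerns approximation rates and feedback. All references to [6] are to the working paper; we have not compared the journal version.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of the theorem, and Appendix C gives the counterexamples. We write $\|\cdot\|$ for the Euclidean or operator norm and $[\cdot]$ for the integer part. Integrals without limits are over $\mathbb R$, and $C$ denotes constants free of $n$.

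## 2 Assumptions and estimation procedure

### 2.1 Assumptions

Assumptions A–D are those of [6].

**Assumption A.** The $\epsilon_j$, $j\in\mathbb Z$, are i.i.d. with a density, mean zero, unit variance and finite fourth moment. Their characteristic function $\chi$ satisfies $\int|\lambda\chi(\lambda)|d\lambda<\infty$. Further, $x_0=O_P(1)$ and $x_t-x_{t-1}=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, with $\sum j|\psi_j|<\infty$ and $\psi=\sum\psi_j\ne0$.

Let $d_n\sim|\psi|\sqrt n$ and $W_n(u)=x_{[nu]}/d_n$. By Phillips and Solo [14], $W_n$ converges weakly in $D[0,1]$ to a standard Brownian motion $W$, and

$$W_n(u)=\operatorname{sign}(\psi)\,n^{-1/2}\sum_{t\le nu}\epsilon_t+o_P(1).\tag{2.1}$$

We write $L_W(u,0)$ for the local time of $W$ at zero, normalized as an occupation density.

**Assumption B.**

B.1 Either (a) $\{z_t\}$ is strictly stationary, independent of $\{\epsilon_j\}$, and $\alpha$-mixing with $\sum\alpha(i)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$; or (b) $z_t$ is a fixed square integrable function of $(\epsilon_j,\eta_j)_{t-d<j\le t}$, where $\{\eta_j\}$ is i.i.d. and independent of $\{\epsilon_j\}$.

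B.2 The functions $p_0,p_1,\dots$ form an orthonormal basis of $L^2(V,dF)$, where $F$ is a distribution on the support $V$ of $z_1$. The moment $\mathbb E|p_j(z_1)|^{2(2+\delta)}$ is at most (a) $C(j+1)$ or (b) $C$.

B.3 $(e_t,\mathcal F_{n,t})$ is a martingale difference array, and $(z_t,x_t)$ is $\mathcal F_{n,t-1}$-measurable. Also $\mathbb E(e_t^2|\mathcal F_{n,t-1})=\sigma^2(t/n)$ with $\sigma^2$ positive and continuous, and $\max_{t\le n}\mathbb E(e_t^4|\mathcal F_{n,t-1})=O_P(1)$.

Under B.1(b) the mixing condition holds for every $\delta>0$. We have read the fourth moment bound as uniform in $n$, which is how [6] uses it.

We also read $x_0$ as an initial value; the proofs in [6] take $x_0=0$. Precisely, let $\mathcal G_s$ be generated by $x_0$, by $\{\epsilon_j:j\le s\}$, and by all of $\{z_t\}$ in case B.1(a) or all of $\{\eta_j\}$ in case B.1(b). Then $\{\epsilon_j:j>s\}$ is independent of $\mathcal G_s$ for $s\ge0$.

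### 2.2 Estimation procedure

Let $\mathscr H_j$ be the orthonormal Hermite functions, and put

$$\phi(u)=(\sqrt2\cos\pi ju)_{1\le j\le k_1},\qquad p=(p_j)_{0\le j<k_2},\qquad b=(\mathscr H_j)_{0\le j<k_3}.$$

Write $K=k_1+k_2$ and $k=K+k_3$. Regressing $y_t$ on $\phi(t/n)$, $p(z_t)$ and $b(x_t)$ gives the fitted functions $\widehat\beta,\widehat g,\widehat m$. Let $\gamma_1,\gamma_2,\gamma_3$ be the remainders of the truncated orthogonal expansions of $\beta,g,m$.

Fix $r\in[0,1]$, $x\in\mathbb R$ and $z\in V$ with $p(z)\neq0$. The statistic of interest is

$$T_n=\left(\frac{\sqrt n\,[\widehat\beta(r)-\beta(r)]}{\|\phi(r)\|},\ \frac{\sqrt n\,[\widehat g(z)-g(z)]}{\|p(z)\|},\ \sqrt{\frac n{d_n}}\,\frac{\widehat m(x)-m(x)}{\|b(x)\|}\right)^{\!\top}.$$

For a continuous function $c$ on $[0,1]$ define

$$Q(c)=\int_0^1c(u)\,\mathbb E[q(u)q(u)^\top]\,du,\qquad q(u)=(\phi(u)^\top,p(z_1)^\top)^\top .$$

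Then $Q(1)=\operatorname{diag}(I,U)$ with $U=\mathbb E[p(z_1)p(z_1)^\top]$, and $Q(\sigma^2)$ is the matrix $V_*$ of [6]. Let $\Psi$ be the $k\times3$ block diagonal matrix with blocks $\phi(r)/\|\phi(r)\|$, $p(z)/\|p(z)\|$ and $b(x)/\|b(x)\|$. Set

$$\bar U=\operatorname{diag}(Q(1),I_{k_3}),\qquad \Omega_n=\Psi^\top\bar U^{-1}\operatorname{diag}(V_*,I_{k_3})\,\bar U^{-1}\Psi .$$

The weight functions of the three estimators are

$$\ell_1=\frac{\phi(r)^\top\phi(\cdot)}{\|\phi(r)\|},\qquad \ell_2=\frac{p(z)^\top U^{-1}p(\cdot)}{\|p(z)\|},\qquad \ell_3=\frac{b(x)^\top b(\cdot)}{\|b(x)\|}.$$

## 3 Asymptotic theory

### 3.1 The limit theorem

**Assumption C.** The functions $\beta,g,m$ lie in $L^2[0,1]$, $L^2(V,dF)$ and $L^2(\mathbb R)$. They have continuous derivatives of orders $s_1,s_2,s_3$ in the same spaces, and $\int_0^1\beta=0$.

**Assumption D.** Each $k_i\to\infty$, and the following hold.

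D.1 $k_3^5+k_1^2k_3^3=o(n)$. Under B.2(a), $k_2^{2+2/(2+\delta)}+k_1k_2^{1+1/(2+\delta)}+k_2^2k_3^{3/2}=o(n)$. Under B.2(b), $k_2^2+k_1k_2+k_2^3k_3^3=o(n)$.

D.2 $nk_1^{1-2s_1}+nk_2^{1-s_2}+\sqrt n\,k_3^{1-s_3}\to0$, and $n(k_2+k_3)k_1^{-2s_1}+n(k_1+k_3)k_2^{-s_2}+\sqrt n\,Kk_3^{-s_3}\to0$.

The next assumption is our addition.

**Assumption R.**

R.1 The remainders satisfy

$$\sup\gamma_1^2=O(k_1^{1-2s_1}),\quad \mathbb E\gamma_2^2(z_1)+\frac{\gamma_2^2(z)}{\|p(z)\|^2}=O(k_2^{1-s_2}),\quad \sup\gamma_3^2+\int\gamma_3^2=O(k_3^{1-s_3}).$$

R.2 Either (a) $(z_t,x_t)_{t\le n}$ is $\mathcal F_{n,0}$-measurable, or (b) $K^4k_3=o(n)$.

R.3 Either (a) for each $u$, $W_n(u)$ is within $o_P(1)$ of an $\mathcal F_{n,[n^{1/4}]}$-measurable variable; or (b) $\epsilon_{t+1}$ is $\mathcal F_{n,t}$-measurable and independent of $\mathcal F_{n,t-1}$, and $\rho_t=\mathbb E(e_t\epsilon_{t+1}|\mathcal F_{n,t-1})$ satisfies

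$$\max_{s\le n}\Big|\sum_{t\le s}\rho_t\ell_2(z_t)\Big|=o_P(n).$$

**Theorem 3.1.** *Let Assumptions A–D and R hold, and let the eigenvalues of $U$ and $V_*$ stay bounded away from zero and infinity. Then*

$$\Omega_n^{-1/2}T_n\to_D(N_1,N_2,aN_3)^\top,\qquad a^2=L_W^{-2}(1,0)\int_0^1\sigma^2(u)\,dL_W(u,0),\tag{3.1}$$

*where $N_1,N_2,N_3$ are independent standard normal variables, independent of $W$.*

The proof is in Appendix B. It does not use the second half of D.2.

### 3.2 The role of Assumption R

Each part of Assumption R corresponds to one step of the proof in [6].

Condition R.1 is weaker than the approximation rates used there. Those rates do not follow from Assumption C. Cosine series, for instance, also need boundary conditions.

Condition R.2 serves only to justify replacing the inverse Gram matrix by its limit, which [6] does in its equation (B.4). An $o_P(1)$ matrix error does not suffice for this, because it multiplies a score of length about $\sqrt k$. For this reason [4] also imposes conditions on $\sqrt k$ times the Gram error. Under D.1, R.2(b) holds whenever $K^5=O(n)$, and in particular whenever the $k_i$ have the same order.

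Condition R.3 replaces the appeal to Corollary 3.1 of Hall and Heyde [8], which requires $\mathcal F_{n,t}\subset\mathcal F_{n+1,t}$. Suppose this nesting holds on a space where $W_n$ converges in probability, as that appeal needs. Then R.3(a) holds with the variable $W_{[n^{1/4}]}(u)$. Our proof uses only the joint law for each $n$, so it applies on such a space.

Case R.3(b) is the usual predetermined setting, and it allows $e_t=\epsilon_{t+1}$. Its last requirement holds for arbitrary $\rho_t$ if $\mathbb E|\ell_2(z_1)|\to0$. It also holds if $\rho_t$ and $p_0$ are constant and $\|p(z)\|\to\infty$. Indeed, then $\mathbb E\ell_2(z_1)=1/\|p(z)\|$, inequality (A.4) below handles each point of a finite grid in $s/n$, and Cauchy–Schwarz handles the gaps.

For strictly exogenous regressors, R.2(a) and R.3(a) both hold. The theorem then covers the entire range of Assumption D, with R.1 as the only addition.

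**Proposition 3.1.** *For each $i=1,2,3$ there is a model that satisfies every hypothesis of Theorem 3.1 except R.$i$, and in which (3.1) fails.*

The proof is in Appendix C.

## 4 Conclusion

Under Assumptions A–D and R and the eigenvalue condition, the limit theorem of Dong and Linton follows from two occupation bounds, Cauchy–Schwarz and a characteristic function computation. No part of Assumption R can be deleted, but we have not shown it to be sharp. In particular, when R.2(a) fails we prove nothing positive for truncation parameters that satisfy D.1 but not R.2(b). Example 3 shows that the conclusion can be false in that range.

## A Lemmas

Assumptions A, B and D.1 and the eigenvalue condition are in force. Assumption R is not used in this appendix.

Put $\mu=k_2^{1/(2+\delta)}$ under B.2(a) and $\mu=1$ under B.2(b). For $j<k_2$, the squared $L^{2(2+\delta)}$ norm of $p_j(z_1)$ is at most $C\mu$. In both cases D.1 gives

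$$(k_1+\mu k_2)^2+K^2k_3+k_3^5=o(n).\tag{A.1}$$

The vector $q_t=(\phi(t/n)^\top,p(z_t)^\top)^\top$ satisfies $\mathbb E\|q_t\|^2\le CK$ and $\mathbb E\|q_t\|^4\le C(k_1+\mu k_2)^2$.

We use two facts about Hermite functions [16]. They are uniformly bounded, so $\|b\|^2\le Ck_3$. They also satisfy $y\mathscr H_j=\sqrt{(j+1)/2}\,\mathscr H_{j+1}+\sqrt{j/2}\,\mathscr H_{j-1}$. Let $b^+$ be $b$ with one more term. The recurrence shows that for each unit vector $v$,

$$y\,v^\top b(y)=\tilde v^\top b^+(y)\quad\text{with }\|\tilde v\|^2\le2k_3,\qquad\text{so}\quad\int y^2(v^\top b)^2dy\le2k_3.\tag{A.2}$$

**Lemma A.1.** *(1) For nonnegative measurable $f_1,f_2$,*

$$\mathbb E\sum_{t=1}^nf_1(z_t)f_2(x_t)\le C\,\mathbb Ef_1(z_1)\Big(\sup f_2+\sqrt n\int f_2\Big).$$

*(2) Let $c$ be a bounded function. Let $\Phi$ be bounded, integrable and vector-valued, with $\int\Phi=0$. Then, with $C$ free of $\Phi$ and its dimension,*

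$$\mathbb E\Big\|\frac{d_n}n\sum_{t=1}^nc(t/n)\Phi(x_t)\Big\|^2\le C\Big(\frac{\sup\|\Phi\|^2}{n}+\frac{\int\|\Phi\|^2}{\sqrt n}+\frac{\iint|y|^{3/4}|\Phi(y')^\top\Phi(y)|\,dy'dy}{n^{3/8}}\Big).$$

*Proof.* Let $\bar\psi_i=\psi_0+\dots+\psi_i$. Choose $j_0$ so that $|\bar\psi_i|\ge|\psi|/2$ for $i\ge j_0$, with $j_0\ge d$ under B.1(b). For $s\ge0$ and $N=t-s-j_0\ge1$, the sum $Y=\sum_{j=s+1}^{t-j_0}\bar\psi_{t-j}\epsilon_j$ is independent of $(\mathcal G_s,z_t,x_t-Y)$.

Since $\epsilon_1$ has a density and unit variance, there is $c_0>0$ with $|\chi(\bar\psi_i\lambda)|\le e^{-c_0\min(\lambda^2,1)}$ for $i\ge j_0$. Hence, for $j=0,1$,

$$\int|\lambda|^j|\mathbb Ee^{i\lambda Y}|d\lambda\le\int|\lambda|^je^{-c_0N\lambda^2}d\lambda+e^{-c_0(N-1)}\int|\lambda\chi(\bar\psi_{j_0}\lambda)|d\lambda\le CN^{-(j+1)/2}.$$

By Fourier inversion, when $t-s>j_0$ the conditional density $f$ of $x_t$ given $(\mathcal G_s,z_t)$ satisfies $f\le C(t-s)^{-1/2}$ and $|f'|\le C(t-s)^{-1}$. Combining the two bounds,

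$$|f(y)-f(0)|\le C|y|^{3/4}(t-s)^{-7/8}.\tag{A.3}$$

In both parts of the lemma, bound the terms with $t\le j_0$ by the supremum. Part (1) then follows from the density bound with $s=0$.

For (2), expand the square of the remaining sum. Pairs with $|t-s|\le j_0$ contribute at most $C\sqrt n\int\|\Phi\|^2$. For $t-s>j_0$, the condition $\int\Phi=0$ gives

$$\mathbb E\,\Phi(x_s)^\top\Phi(x_t)=\mathbb E\int\Phi(x_s)^\top\Phi(y)\,[f(y)-f(0)]\,dy .$$

By (A.3) and the density bound for $x_s$, this is at most $Cs^{-1/2}(t-s)^{-7/8}$ times the double integral in the statement. These factors sum to $O(n^{5/8})$, and $(d_n/n)^2=O(1/n)$. ∎

Let $h=\mathscr H_0^2$, which is a normal density, and put

$$L_n(c)=\frac{d_n}n\sum_{t=1}^nc(t/n)h(x_t),\qquad L(c)=\int_0^1c(u)\,dL_W(u,0).$$

**Lemma A.2.** $(W_n,L_n(1),L_n(\sigma^2))\to_D(W,L(1),L(\sigma^2))$.

*Proof.* Let $h_\tau(y)=h(y/\tau)/\tau$ and $c\in\{1,\sigma^2\}$. Lemma A.1(2) with $\Phi=h-h_{\tau d_n}$ gives

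$$\limsup_n\ \mathbb E\Big|L_n(c)-\frac1n\sum_{t=1}^nc(t/n)h_\tau(x_t/d_n)\Big|^2\le C\tau^{3/4}.$$

For fixed $\tau$, the averages converge jointly with $W_n$ to $\int_0^1c(u)h_\tau(W(u))du$. As $\tau\to0$ this tends to $L(c)$ almost surely, by the occupation times formula and the joint continuity of local time [15, Ch. VI]. Let $n\to\infty$ and then $\tau\to0$. ∎

Define the normalized regressor $X_t=(n^{-1/2}q_t^\top,\ (d_n/n)^{1/2}b(x_t)^\top)^\top$ and the matrices

$$G(c)=\sum_{t=1}^nc(t/n)X_tX_t^\top,\qquad \bar G(c)=\operatorname{diag}(Q(c),L_n(c)I_{k_3}),\qquad\Delta(c)=G(c)-\bar G(c).$$

**Lemma A.3.** *For $c\in\{1,\sigma^2\}$, $\|\Delta(c)\|=o_P(1)$. If $K^4k_3=o(n)$, then also $k\|\Delta(1)v\|^2=o_P(1)$ for every bounded nonrandom sequence of vectors $v$.*

*Proof. The upper left block.* For unit $v$, the function $v^\top q(u)$ has bounded norm in $L^2(du\otimes\mathbb P)$. Rounding $u$ up to the grid $\{t/n\}$ changes it by at most $Ck_1^{3/2}/n$. So the mean of this block of $\Delta(c)$ has norm at most $C(k_1^{3/2}/n+\sup_{|u-u'|\le1/n}|c(u)-c(u')|)$.

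Davydov's inequality [8, Corollary A.2] states that for $s\neq t$,

$$|\operatorname{Cov}(f(z_s),f(z_t))|\le8\,\alpha(|t-s|)^{\delta/(2+\delta)}\big(\mathbb E|f(z_1)|^{2+\delta}\big)^{2/(2+\delta)}.\tag{A.4}$$

Apply it to $f=p_i$ and $f=p_ip_j$. The variances of all entries of the block sum to at most $C(k_1+\mu k_2)^2/n\to0$.

*The lower right block.* Call it $\Delta_{bb}$. For unit $v$ put $\ell=v^\top b$ and $\Phi=\ell b-hv$. Then $\int\Phi=0$ and $\Delta_{bb}v=(d_n/n)\sum c(t/n)\Phi(x_t)$. Moreover $\sup\|\Phi\|^2\le Ck_3^2$, $\int\|\Phi\|^2\le Ck_3$, and

$$\Phi(y')^\top\Phi(y)=b(y')^\top b(y)\,\ell(y')\ell(y)-h(y')\ell(y)^2-\ell(y')^2h(y)+h(y')h(y).$$

Orthonormality gives $\iint(b(y')^\top b(y))^2=k_3$. By (A.2) and Jensen's inequality, $\int|y|^\theta\ell^2\le(2k_3)^{\theta/2}$ for $0\le\theta\le2$. By Cauchy–Schwarz, the double integral in Lemma A.1(2) is therefore at most $Ck_3^{1/2}k_3^{3/8}$. This term dominates the other two, so

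$$\mathbb E\|\Delta_{bb}v\|^2\le Ck_3^{7/8}n^{-3/8}.$$

Summing over an orthonormal basis gives $\mathbb E\|\Delta_{bb}\|^2\le C(k_3^5/n)^{3/8}\to0$.

*The off-diagonal block.* Call it $\Delta_{qb}$, and put $\omega(y)=(1+y^2/k_3)^{-1}$. For unit $v',v$ and $\ell=v^\top b$, Cauchy–Schwarz gives

$$|v'^\top\Delta_{qb}v|^2\le C\Big[\frac1n\sum_t\|q_t\|^2\omega(x_t)\Big]\Big[\frac{d_n}n\sum_t\ell(x_t)^2\Big(1+\frac{x_t^2}{k_3}\Big)\Big].$$

The first bracket has mean at most $CK\sqrt{k_3/n}$, by Lemma A.1(1). By (A.2), the second is at most $3\|(d_n/n)\sum b^+(x_t)b^+(x_t)^\top\|$. This is $O_P(1)$ by the previous step with $k_3+1$ terms. Hence $\|\Delta_{qb}\|^2=O_P(K\sqrt{k_3/n})=o_P(1)$.

Finally, if $K^4k_3=o(n)$ then $k^4k_3=o(n)$. Since $\mu^2\le k_2$, the bounds for the three blocks give

$$k\|\Delta(1)v\|^2=O_P\Big(\frac{k^4}n+\Big(\frac{k^4k_3}n\Big)^{1/4}\Big(\frac{k_3^5}n\Big)^{1/8}+\Big(\frac{k^4k_3}n\Big)^{1/2}\Big)=o_P(1).\qquad∎$$

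**Lemma A.4.** *Let $(\zeta_t,\mathcal F_t)_{t\le n}$ be martingale differences whose conditional variances $v_t$ sum to at most a constant $B$. Put $Z_t=\exp\sum_{s\le t}(i\zeta_s+v_s/2)$. Then $|Z_t|\le e^{B/2}$, and for $0\le s\le n$,*

$$\mathbb E\big|\mathbb E(Z_n|\mathcal F_s)-Z_s\big|\le C_B\sum_t\mathbb E|\zeta_t|^3 .$$

*Proof.* We have

$$\mathbb E(Z_t-Z_{t-1}|\mathcal F_{t-1})=Z_{t-1}e^{v_t/2}\big[\mathbb E(e^{i\zeta_t}|\mathcal F_{t-1})-e^{-v_t/2}\big].$$

Comparing both terms in the bracket with $1-v_t/2$ bounds it by $\mathbb E(|\zeta_t|^3|\mathcal F_{t-1})+v_t^2$. Also $v_t^2\le\sqrt B\,\mathbb E(|\zeta_t|^3|\mathcal F_{t-1})$, by Jensen's inequality. Sum over $t>s$. ∎

## B Proof of the main result

**Proof of Theorem 3.1.** We omit the argument $c$ when $c=1$, and write $S=\sum X_te_t$. Since $L(1)>0$ almost surely, Lemmas A.2 and A.3 show that $G$ is invertible with probability tending to one. They also give $\|G^{-1}\|=O_P(1)$ and $\|G^{-1}-\bar G^{-1}\|=o_P(1)$.

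*Step 1: the bias.* Put $\gamma(t)=\gamma_1(t/n)+\gamma_2(z_t)+\gamma_3(x_t)$. The normal equations give

$$T_n=\Psi^\top G^{-1}\Big(S+\sum_tX_t\gamma(t)\Big)-\Big(\frac{\sqrt n\,\gamma_1(r)}{\|\phi(r)\|},\frac{\sqrt n\,\gamma_2(z)}{\|p(z)\|},\sqrt{\frac n{d_n}}\frac{\gamma_3(x)}{\|b(x)\|}\Big)^{\!\top}.$$

The last vector tends to zero by R.1 and D.2, since $\|\phi(r)\|\to\infty$ and $\|b(x)\|\ge\mathscr H_0(x)>0$. Orthogonal projection is a contraction, so $\|G^{-1/2}\sum X_t\gamma(t)\|^2\le\sum\gamma(t)^2$. The right side has mean tending to zero, by Lemma A.1(1), R.1 and D.2. Thus $T_n=\Psi^\top G^{-1}S+o_P(1)$.

*Step 2: replacing the Gram matrix.* Let

$$R=\Psi^\top(G^{-1}-\bar G^{-1})=-(\Delta\bar G^{-1}\Psi)^\top G^{-1}.$$

Under R.2(a), $\mathbb E(\|RS\|^2|\mathcal F_{n,0})=\operatorname{tr}(RG(\sigma^2)R^\top)=o_P(1)$.

Under R.2(b), each column of $\bar G^{-1}\Psi$ is a bounded nonrandom vector times an $O_P(1)$ scalar. So $\|R\|=o_P(k^{-1/2})$ by Lemma A.3, while $\mathbb E\|S\|^2\le C\sum\mathbb E\|X_t\|^2\le Ck$ by Lemma A.1(1).

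In both cases $RS=o_P(1)$, and therefore

$$T_n=\operatorname{diag}(1,1,L_n^{-1})\sum_t\xi_te_t+o_P(1),\qquad \xi_t=\Psi^\top\bar U^{-1}X_t=\Big(\frac{\ell_1(t/n)}{\sqrt n},\frac{\ell_2(z_t)}{\sqrt n},\sqrt{\frac{d_n}n}\,\ell_3(x_t)\Big)^{\!\top}.\tag{B.1}$$

*Step 3: reduction to characteristic functions.* The matrix $\Omega_n^{-1/2}$ is bounded. It is block diagonal with last block $1$, so it commutes with $\operatorname{diag}(1,1,L_n^{-1})$. Fix $\lambda\in\mathbb R^3$ and $\lambda_0\in\mathbb R$, and put $\theta_t=\lambda^\top\Omega_n^{-1/2}\xi_t$. By (B.1) and continuous mapping, it is enough to show that

$$\mathbb E\exp\Big(i\sum_t\theta_te_t+i\lambda_0L_n\Big)\to\mathbb EY,\qquad Y=\exp\Big(-\tfrac12[\lambda_1^2+\lambda_2^2+\lambda_3^2L(\sigma^2)]+i\lambda_0L(1)\Big).\tag{B.2}$$

Let $\Lambda_t=\sum_{s\le t}\theta_s^2\sigma^2(s/n)$ and $Y_n=\exp(-\Lambda_n/2+i\lambda_0L_n)$. Lemma A.3 gives $\Lambda_n=\lambda_1^2+\lambda_2^2+\lambda_3^2L_n(\sigma^2)+o_P(1)$. Hence $(W_n,Y_n)\to_D(W,Y)$ by Lemma A.2.

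We have $n^{-1}\sum\ell_1^2(t/n)\to1$, $\mathbb E\ell_2^2(z_1)\le C$ and $\int\ell_3^2=1$. With Lemma A.1(1) and (A.1), this yields

$$\sum_t\mathbb E\theta_t^2\le C,\qquad\sum_t\mathbb E\theta_t^4\le C\sum_t\mathbb E\|X_t\|^4\le C\Big(\frac{(k_1+\mu k_2)^2}n+\frac{k_3^2}{\sqrt n}\Big)\to0 .$$

So $\sum\mathbb E|\theta_t|^3\to0$, by Cauchy–Schwarz.

Fix $B$. Let $\nu$ be the largest $t\in\{0,\dots,n\}$ such that $\Lambda_t\le B$ and $\mathbb E(e_s^4|\mathcal F_{n,s-1})\le B$ for all $s\le t$. The event $\{t\le\nu\}$ lies in $\mathcal F_{n,t-1}$. Thus $\zeta_t=\theta_te_t1\{t\le\nu\}$ satisfies the hypotheses of Lemma A.4, with $\sum\mathbb E|\zeta_t|^3\to0$. Let $Z_t$ be the corresponding exponential.

Always $|Z_nY_n|\le1$, and on $\{\nu=n\}$ the product $Z_nY_n$ is the exponential on the left of (B.2). Also $\limsup_n\mathbb P(\nu<n)\to0$ as $B\to\infty$. It therefore suffices to prove $\mathbb E[(Z_n-1)Y_n]\to0$ for each $B$.

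Finite linear combinations $P(W)$ of the variables $\exp(i\sum_j\alpha_jW(u_j))$ are dense in $L^1$ of Wiener measure, by uniqueness of Fourier transforms. So $\lim_n\mathbb E|Y_n-P(W_n)|=\mathbb E|Y-P(W)|$ can be made arbitrarily small. Since $Z_n$ is bounded, it remains to prove

$$\mathbb E[(Z_n-1)e^{iJ_n}]\to0\quad\text{for every finite sum }J_n=\sum_j\alpha_jW_n(u_j).\tag{B.3}$$

*Step 4: proof of (B.3).* Suppose R.3(a) holds, and put $s=[n^{1/4}]$. We may replace $J_n$ by an $\mathcal F_{n,s}$-measurable variable. By Lemma A.4 we may then replace $Z_n$ by $Z_s$. Finally $Z_s\to_P1$, because $\sum_{t\le s}\mathbb E\theta_t^2\le Cs(K/n+k_3/\sqrt n)\to0$.

Suppose instead that R.3(b) holds. By (2.1), $J_n=n^{-1/2}\sum_tf(t/n)\epsilon_{t+1}+o_P(1)$ for a step function $f$. The martingale differences $\zeta_t+n^{-1/2}f(t/n)\epsilon_{t+1}$ have absolute third moments summing to $o(1)$. Their conditional variances have a bounded sum, equal to

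$$\Lambda_\nu+\int_0^1f^2+\frac2{\sqrt n}\sum_{t\le\nu}f(t/n)\rho_t\theta_t+o(1).$$

The cross term is $o_P(1)$. Since $|\rho_t|\le C$, we can check this for each coordinate of $\xi_t$.

- The kernel $\phi(r)^\top\phi(u)=\sum_{j\le k_1}[\cos\pi j(u-r)+\cos\pi j(u+r)]$ is bounded uniformly in $k_1$ on $|u-r|\ge\tau$. So $\ell_1\to0$ uniformly there. The other dates contribute at most $C\sqrt\tau+o(1)$ to $n^{-1}\sum|\ell_1(t/n)|$, by Cauchy–Schwarz. This average therefore tends to zero.
- The second coordinate is covered by R.3(b), since $f$ is a step function.
- By (A.2), $\int|\ell_3|\le(\int\omega\int\ell_3^2/\omega)^{1/2}\le Ck_3^{1/4}$. Lemma A.1(1) then gives $n^{-3/4}\mathbb E\sum|\ell_3(x_t)|\le C(k_3/n)^{1/4}\to0$.

Lemma A.4 with $s=0$ now gives $\mathbb E[Z_ne^{iJ_n}]\to\exp(-\frac12\int_0^1f^2)$. This is also the limit of $\mathbb Ee^{iJ_n}$, which proves (B.3) and the theorem. ∎

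## C Proof of Proposition 3.1

In all three examples $x_t$ is a standard Gaussian random walk from zero, the $e_t$ are i.i.d. $N(0,1)$, and $g=m=0$. The process $z_t$ is independent of $\{x_t\}$ and uniform on the unit interval, and $F$ is uniform. Thus $U=I$ and $\Omega_n=I$. Each $k_i$ grows like a power of $n$ and all the functions are infinitely differentiable, so C and D.2 hold with large $s_i$.

**Example 1 (without R.1).** Let $z_t$ be i.i.d., let $p_j$ be the cosine basis, and let the errors be independent of the regressors. Put the regressors in $\mathcal F_{n,0}$. Take $k_1=k_2=k_3=\kappa=[n^{1/8}]$, $r=0$ and $\beta(u)=u-\frac12$, the trend simulated in [6]. Then

$$\gamma_1(u)=-\frac4{\pi^2}\sum_{j>\kappa,\ j\text{ odd}}\frac{\cos\pi ju}{j^2},\qquad\sup|\gamma_1|=|\gamma_1(0)|\asymp\kappa^{-1}.$$

In the identity of Step 1, the term $\sqrt n\,|\gamma_1(0)|/\|\phi(0)\|$ has exact order $n^{5/16}$. The term $\Psi^\top G^{-1}S$ is $O_P(1)$, by Theorem 3.1 applied to zero regression functions.

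It remains to bound $\sum X_t\gamma_1(t/n)$. For $0\le j\le\kappa$, the function $\gamma_1(u)\cos\pi ju$ has integral zero and Lipschitz constant $O(\kappa)$. So each of the first $2\kappa$ coordinates has mean $O(\kappa/\sqrt n)$ and variance $O(\kappa^{-2})$. The last block is $O_P(n^{1/4})$ by Lemma A.1(1), because

$$\int\|b\|\le\Big(\int\omega\int\|b\|^2/\omega\Big)^{1/2}\le Ck_3^{3/4}.\tag{C.1}$$

Hence $|T_{n1}|\to_P\infty$.

The next two examples use the sign of a sum of past errors to choose between two possible futures of a regressor. The sign is a fair coin independent of the two candidates, so the law of the regressor is unchanged. The construction depends on $n$, but that law does not. All sample sizes can therefore share the same regressors, with the other variables drawn from their conditional law. The errors then form a triangular array, as B.3 permits.

**Example 2 (without R.3).** Keep $z_t$, the basis, the $k_i$ and $r=0$ from Example 1, and set $\beta=0$. Then R.1 and R.2(b) hold. For even $n$, take two Gaussian random walks that coincide up to $n/2$ and move independently afterwards. The pair of walks, $\{z_t\}$ and $\{e_t\}$ are mutually independent.

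Label the walks $x^+$ and $x^-$ so that their values of $L_n(1)$ satisfy $L_n^+\ge L_n^-$. Put $N=n^{-1/2}\sum_{t\le n/2}\ell_1(t/n)e_t$. Use $x^+$ as the regressor if $N>0$, and $x^-$ otherwise. Assumptions A and B hold with $\mathcal F_{n,t}$ generated by $\{z_s\}$, both walks and $e_1,\dots,e_t$.

Equation (B.1) does not need R.3. Since $\ell_1\to0$ uniformly on $[\frac12,1]$, it gives $T_{n1}=N+o_P(1)$. Given the two walks, the vector $(N,\ n^{-1/4}\sum\ell_3(x_t^\pm)e_t)$ is centred Gaussian. Its covariance is $\operatorname{diag}(1,L_n^\pm)+o_P(1)$, by Lemma A.3 applied to each original walk. Therefore

$$\mathbb E[\operatorname{sign}(T_{n1})\cos T_{n3}]=\tfrac12\,\mathbb E\big[e^{-1/(2L_n^+)}-e^{-1/(2L_n^-)}\big]+o(1).$$

By Lemma A.2, $(L_n^+,L_n^-)$ converges to the ordered local times of two Brownian motions that separate at time $\frac12$. With positive probability only one of them returns to zero afterwards, so the right side has a positive limit. Under (3.1) the limit would be zero.

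**Example 3 (without R.2).** The mechanism is the feedback bias with many regressors studied by Nickell [12] and Mikusheva and Sølvsten [10]. Let $\beta=0$. Let $\{x_t\}$ be independent of everything else and $\mathcal F_{n,0}$-measurable. Then R.1 and R.3(a) hold.

*The regressor.* Let $z_t$ be the stationary Markov chain on $[0,1)$ that stays at $y$ with probability $1-y^{1/8}$, and otherwise is redrawn from the density $\frac98y^{1/8}$. The uniform law is invariant, and the transition operator $\Pi$ is self-adjoint and positive semidefinite. By Lemma 2 of Doukhan et al. [7], $\alpha(i)\le3\,\mathbb E(1-z_1^{1/8})^{[i/2]}=O(i^{-8})$. So B.1(a) holds with $\delta=1$.

Use the Walsh–Paley basis, which satisfies B.2(b), and the point $z=0$. Let $k_2=\kappa\asymp n^{1/8}$ be a power of two, and take $k_1=[\sqrt n\,\kappa^{-1/20}]$ and $k_3=[\kappa^{1/40}]$. Then D.1 holds, and $\ell_2=\sqrt\kappa\,1_{[0,1/\kappa)}$.

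Put $\ell=\ell_2-\kappa^{-1/2}$. The autocovariances $a_i$ of $\ell(z_t)$ are nonnegative and satisfy

$$(1-\kappa^{-1/8})^i-\kappa^{-1}\le a_i\le C\kappa(1+i)^{-8}.$$

So $f=a_0+2\sum_{i\ge1}a_i\ge\kappa^{1/8}/C$, and $\Gamma_n=k_1\sqrt{f/n}\to\infty$. We also have $\operatorname{Var}(\sum c_s\ell(z_s))\le f\sum c_s^2$ for any constants $c_s$, and $\sum_j\|\Pi^j\ell\|_{L^2}=\sum_ja_{2j}^{1/2}\le C\sqrt\kappa$.

*The feedback.* Divide time into cells of length $D=[\tau n/k_1]$, with $\tau>0$ small and fixed. Let $Y_i$ and $N_i$ be $D^{-1/2}$ times the sums of $\ell(z_t)$ and $e_t$ over cell $i$. At the end of cell $i$, draw two conditionally independent continuations of the chain over cell $i+1$, with normalized sums $Y'$ and $Y''$. Keep the one with the larger sum if $N_i>0$, and the other one otherwise. Then B.3 holds with the auxiliary randomness placed in $\mathcal F_{n,0}$.

The covariance bounds give $\mathbb E(Y'-Y'')^2=2f+O(\kappa/D)$. Bounding each fourth cumulant by $C\kappa^2$ times the mixing coefficient at the largest gap gives $\mathbb EY'^4\le3f^2+C\kappa^2/D$. By Hölder's inequality, there is an absolute $c_0>0$ such that for large $n$,

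$$\mathbb E(Y_{i+1}N_i)=(2\pi)^{-1/2}\,\mathbb E|Y'-Y''|\ge c_0\sqrt f.\tag{C.2}$$

*The bias.* Put $A=n^{-1}\sum\phi(s/n)\ell(z_s)$, $S_1=n^{-1/2}\sum\phi(t/n)e_t$ and $\mathcal K_{st}=\phi(s/n)^\top\phi(t/n)$. For $t$ in cell $i$, we have $\mathbb E[\ell(z_s)e_t]=D^{-1/2}\mathbb E[\ell(z_s)N_i]$. This vanishes for $s$ in cells up to $i$. Its absolute value is at most $D^{-1/2}\|\Pi^j\ell\|_{L^2}$ when $s$ lies $j$ steps beyond cell $i+1$. For $s$ in cell $i+1$, $|\mathcal K_{st}-\mathcal K_{tt}|\le C\tau k_1$. Hence, by (C.2) and the variance bound,

$$\sum_s\mathcal K_{st}\,\mathbb E[\ell(z_s)e_t]\ge c_0\mathcal K_{tt}\sqrt f-C\tau k_1\sqrt f-Ck_1\sqrt{\kappa/D}.$$

The exception is the $o(n)$ dates $t$ in the last two cells, where the sum is $O(k_1\sqrt f)$. Since $\sum_t\mathcal K_{tt}\sim nk_1$, a small enough $\tau$ gives $\mathbb EA^\top S_1\ge c_0\Gamma_n/2$.

Hölder's inequality also gives $\|A^\top S_1\|_{L^{3/2}}\le\|A\|_{L^2}\|S_1\|_{L^6}\le C\Gamma_n$. Consequently $\mathbb P(A^\top S_1>c_0\Gamma_n/4)$ stays bounded away from zero.

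Let $v$ be the second column of $\Psi$. Since $\bar Gv=v$,

$$T_{n2}=v^\top S-(\Delta v)^\top G^{-1}S .$$

The three blocks of $\Delta v-(A^\top,0,0)^\top$ are $O(k_1^{3/2}/n)$, $O_P(\kappa/\sqrt n)$ and $O_P(n^{-1/4}\kappa^{-1/2}k_3^{3/4})$. These bounds follow from the Riemann sum bound in Lemma A.3, from (A.4), and from Lemma A.1(1) with (C.1), respectively. All three are $O_P(n^{-1/4})$.

Also $v^\top S=O_P(1)$, $\|S\|=O_P(\sqrt{k_1})=O_P(n^{1/4})$ and $\|G^{-1}-\bar G^{-1}\|=o_P(1)$. Thus $T_{n2}=-A^\top S_1+o_P(\Gamma_n)$, which is not bounded in probability. ∎
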